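\documentclass[10pt]{article}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}

\title{Constant Momentum Is Minimax Optimal for the Cumulative Gap\\ in Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ergodic guarantees for stochastic gradient descent with momentum (SGDM) are usually proved by bounding the sum of the objective gaps along the iterates. We ask how small a first-order method can make this sum. Let $f$ be convex and $L$-smooth, with $\|x_1-x^*\|\le R$ and $f(x_1)-f^*+\|\nabla f(x_1)\|^2/(2L)\le E$, where $E\le LR^2$. With exact gradients, we find the minimax value for every horizon and show that it increases to $R\sqrt{LE}-E/2$. The generalized SGDM method of Wang and Yurtsever attains this limit with \emph{constant} parameters, which lie outside their admissible region when $E<LR^2$. In that case it is the only fixed-step method to do so, even among methods with time-varying coefficients and unlimited memory. With gradient variance $\sigma^2$, we determine the minimax value up to a factor $1+o(1)$ as the horizon $t$ grows. It is $R\sqrt{LE+\sigma^2t}-E/2$ as long as $LE+\sigma^2t\le L^2R^2$, and plain SGD is optimal beyond this threshold. The minimax lower bounds hold for all randomized methods in high dimension.
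\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\rbb^d}f(x),
\end{equation}
where $f$ is convex and $L$-smooth, has a minimizer $x^*$ with value $f^*$, and is accessed through unbiased gradient estimates of variance at most $\sigma^2$. We judge a method that queries the points $x_1,x_2,\dots$ by its \emph{cumulative gap}
\begin{equation}\label{eq:S}
S_t:=\sum_{k=1}^t\ebb[f(x_k)-f^*].
\end{equation}
When $f$ is a population risk, $S_t$ is the expected regret of a model that makes predictions while it is being trained. By convexity, $S_t/t$ also bounds the expected gap at the average of the iterates.

Momentum goes back to \citet{polyak1964} and \citet{nesterov1983}, and its worst-case theory is most complete for the gap at a single output point. The optimized gradient method (OGM) \citep{drori2014,kim2016} is exactly minimax optimal for that criterion \citep{drori2017}, and it is the unique optimal fixed-step method \citep{grimmer2026unique}. \citet{drori2026} extended the exact complexity to initial conditions that combine distance, objective gap and gradient norm. With noise, \citet{lan2012} obtained the optimal order, and \citet{grimmer2026sgd} gave an exact analysis of the last iterate of SGD. These optimal methods for convex problems use time-varying coefficients, and \citet{arjevani2016} showed that stationary methods which know only $L$ do not accelerate.

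Less is known about \eqref{eq:S}. The exact results above do not determine it, since both the optimal method and the hard function change with the output time. For SGD on a domain of diameter $O(R)$, \citet{dekel2012} proved $S_t=O(LR^2+R\sigma\sqrt t)$, and the order of the noise term is optimal \citep{nemirovski1983}. \citet{ghadimi2015} gave ergodic bounds for the heavy-ball and Nesterov methods with constant parameters. In the related setting of online linear optimization, \citet{mcmahan2013} found a game for which constant-step gradient descent is exactly minimax optimal.

Our starting point is the generalized SGDM method of \citet{wang2026}, which has a momentum parameter $\beta$ and two step sizes $\gamma$ and $\eta$. For exact gradients, the proof of their Theorem~2 shows that
\begin{equation}\label{eq:WY}
S_t\le\frac{\|x_1-x^*\|^2}{2(\gamma+\eta)}+\frac{\beta}{1-\beta}\Big(f(x_1)-f^*+\frac\gamma2\|\nabla f(x_1)\|^2\Big)
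\end{equation}
whenever $0\le\gamma\le 1/L$ and $0<\gamma+\eta\le\frac1L+\frac{\beta\gamma}{1-\beta}$. A larger $\beta$ allows a smaller first term but increases the second. Their stochastic bound requires $\gamma+\eta\le1/L$ and is best at $\beta=0$. This suggests a question that seems not to have been studied: \emph{what is the best trade-off of the form \eqref{eq:WY} that any first-order method can achieve, and how much of it survives noise?}

We answer this question in terms of the bounds $R$ and $E$ from the abstract.
\begin{itemize}
\item[1).] We extend \eqref{eq:WY} to the region $\gamma+\eta\le\frac1L+\frac{2\beta\gamma}{1-\beta}$, with or without noise. Tuned constant parameters give $S_t\le R\sqrt{LE}+R\sigma\sqrt t$. This is optimal up to an absolute factor whenever it improves on staying at $x_1$.

\item[2).] For exact gradients, we compute the minimax cumulative gap for every horizon. Its limit is $R\sqrt{LE}-E/2$, and a method with constant parameters attains this limit.

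\item[3).] For $E<LR^2$, we prove that no other fixed-step method attains the limit. Optimality for the cumulative gap therefore forces the coefficients to be constant.

\item[4).] For stochastic gradients, we find the exact asymptotic minimax value at every noise level $\sigma=o(\sqrt t)$. It has three regimes. Generalized SGDM with slowly increasing momentum is optimal in the first, and SGD is optimal in the other two.
\end{itemize}
Our lower bounds concern $S_t$ itself. They do not restrict the gap at an averaged point.

Section~\ref{sec:prelim} defines the minimax problem, and Section~\ref{sec:method} describes the method and its Lyapunov inequality. We derive upper bounds in Section~\ref{sec:upper} and prove their optimality in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminary}\label{sec:prelim}
We write $[n]:=\{1,\dots,n\}$ and $(a)_+:=\max\{a,0\}$, and $P_K$ is the Euclidean projection onto $K$. Every convex $L$-smooth function satisfies \citep{nesterov2004}
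\begin{equation}\label{eq:coco}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2,\quad\forall x,y\in\rbb^d.
\end{equation}
We call
\[
E_1:=f(x_1)-f^*+\frac1{2L}\|\nabla f(x_1)\|^2
\]
the \emph{initial energy}. It is the bracket in \eqref{eq:WY} at $\gamma=1/L$, and
$f(x_1)-f^*\le E_1\le2(f(x_1)-f^*)\le L\|x_1-x^*\|^2$.

\begin{assumption}\label{ass}
The function $f$ is convex and $L$-smooth and has a minimizer $x^*$. The query $x_k$ returns $g_k=g(x_k,\xi_k)$, where $g$ is measurable, the $\xi_k$ are i.i.d., and
\[
\ebb[g(x,\xi)]=\nabla f(x),\qquad\ebb[\|g(x,\xi)-\nabla f(x)\|^2]\le\sigma^2,\quad\forall x\in\rbb^d.
\]
\end{assumption}

\begin{definition}[Minimax cumulative gap]
Fix $L,R>0$ and $0<E\le LR^2$. An \emph{instance} is a pair $(f,g)$ satisfying Assumption~\ref{ass}, $\|x_1-x^*\|\le R$ and $E_1\le E$. A \emph{method} starts at $x_1$ and chooses $x_{k+1}$ as a measurable function of a random seed and of $(f(x_i),g_i)_{i\le k}$. It may know $L,R,E,\sigma,t$ and $d$. We set
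\[
\risk_t(\sigma):=\sup_{d\ge1}\ \inf_{\text{methods}}\ \sup_{\text{instances}}S_t.
\]
\end{definition}
Throughout the paper,
\[
s:=R\sqrt{L/E}\ge1,\qquad\rho:=1-1/s.
\]
Our upper bounds hold in every dimension and make no use of function values.

\section{Generalized SGDM and a Lyapunov Inequality}\label{sec:method}
The method of \citet{wang2026} starts from $m_0=0$ and iterates
\begin{equation}\label{alg}\tag{G-SGDM}
m_k=\beta_km_{k-1}+(1-\beta_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\eta_km_k,
\end{equation}
with $\beta_k\in[0,1)$, $\gamma_k\ge0$ and $\eta_k\in\rbb$. We specify our methods through the auxiliary sequences used in that work. Given $\alpha_k>0$ and $\theta_k\in(0,1]$, let $y_1=w_1=x_1$ and
\begin{equation}\label{eq:three}
y_{k+1}=x_k-\gamma_kg_k,\qquad w_{k+1}=w_k-\alpha_kg_k,\qquad x_{k+1}=(1-\theta_{k+1})y_{k+1}+\theta_{k+1}w_{k+1}.
\end{equation}

\begin{proposition}\label{prop:equiv}
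With constant parameters, \eqref{alg} is \eqref{eq:three} with $\alpha_k\equiv\gamma+\eta$ and $\theta_k\equiv1-\beta$. Moreover, every scheme \eqref{eq:three} with $\alpha_k>\gamma_k$ for all $k$ is a case of \eqref{alg}.
\end{proposition}
\begin{proof}[Proof of Proposition \ref{prop:equiv}]
The differences $z_k:=y_{k+1}-w_{k+1}$ satisfy $z_0=0$ and
\[
z_k=(1-\theta_k)z_{k-1}+(\alpha_k-\gamma_k)g_k,\qquad x_{k+1}=x_k-\gamma_kg_k-\theta_{k+1}z_k.
\]
In the constant case, this gives $(1-\beta)z_k=\eta m_k$. In the second case, let $c_0:=0$ and $c_k:=(1-\theta_k)c_{k-1}+\alpha_k-\gamma_k$. Then $z_k=c_km_k$ for $\beta_k:=(1-\theta_k)c_{k-1}/c_k\in[0,1)$, and we take $\eta_k:=\theta_{k+1}c_k$.
\end{proof}

All our upper bounds follow from the next lemma. Its Lyapunov function subtracts a squared gradient from the objective gap, as in the analysis of OGM by \citet{park2023}.

\begin{lemma}\label{lem:lyap}
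Let Assumption~\ref{ass} hold and let $\alpha>0$. Take $b_k\ge0$ and $\gamma_k\in[0,1/L]$ for $0\le k\le t$ such that
\begin{equation}\label{eq:cond}
\lambda_k:=1+b_k-b_{k-1}>0,\qquad\alpha\lambda_k^2\le\frac{\lambda_k}{L}+b_{k-1}\gamma_{k-1}+b_k\gamma_k,\quad\forall k\in[t].
\end{equation}
Then \eqref{eq:three} with $\alpha_k=\alpha\lambda_k$ and $\theta_k=\lambda_k/(1+b_k)$ satisfies
\[
S_t\le\frac{\|x_1-x^*\|^2}{2\alpha}+b_0\Big(f(x_1)-f^*+\frac{\gamma_0}2\|\nabla f(x_1)\|^2\Big)+\Big(\frac\alpha2\sum_{k=1}^t\lambda_k^2+\sum_{k=1}^{t-1}b_k\nu_k\Big)\sigma^2,
\]
where
\[
\nu_k:=L\gamma_k\min\Big\{\frac{\gamma_k}{2(1-L\gamma_k)},\,h_k\Big\},\qquad h_k:=(1-\theta_{k+1})\gamma_k+\theta_{k+1}\alpha_k.
\]
The first entry of the minimum is read as $+\infty$ when $L\gamma_k=1$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Write $\Delta_k:=\ebb[f(x_k)]-f^*$, $G_k:=\ebb\|\nabla f(x_k)\|^2$, $D_k:=\ebb\|w_k-x^*\|^2/(2\alpha)$ and $\epsilon_k:=g_k-\nabla f(x_k)$. The choice of $\theta_k$ gives $\lambda_k(w_k-x_k)=b_{k-1}(x_k-y_k)$. We expand $\|w_{k+1}-x^*\|^2$ and apply \eqref{eq:coco} with $(x,y)=(x_k,x^*)$ to get
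\begin{equation}\label{eq:dist}
D_{k+1}-D_k\le-\lambda_k\Big(\Delta_k+\frac{G_k}{2L}\Big)-b_{k-1}\ebb\langle\nabla f(x_k),x_k-y_k\rangle+\frac{\alpha\lambda_k^2}2(G_k+\sigma^2).
\end{equation}
The inner product vanishes for $k=1$. To bound it at later steps, let $v_k:=\nabla f(x_{k+1})-\nabla f(x_k)$ and note that $x_{k+1}-y_{k+1}=x_{k+1}-x_k+\gamma_kg_k$. Using \eqref{eq:coco} with $(x,y)=(x_{k+1},x_k)$, polarization, and $\ebb\langle\nabla f(x_k),\epsilon_k\rangle=0$, we find
\begin{multline}\label{eq:cross}
\ebb\langle\nabla f(x_{k+1}),x_{k+1}-y_{k+1}\rangle\ge\Delta_{k+1}-\Delta_k+\frac{\gamma_k}2(G_{k+1}+G_k)\\
+\ebb\Big[\frac{1-L\gamma_k}{2L}\|v_k\|^2+\gamma_k\langle v_k,\epsilon_k\rangle\Big].
\end{multline}
The last expectation is at least $-\nu_k\sigma^2$. Completing the square gives the first entry of the minimum in $\nu_k$. For the second entry, observe that $\hat x:=x_{k+1}+h_k\epsilon_k$ does not depend on $\xi_k$. Hence
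\[
\ebb\langle v_k,\epsilon_k\rangle=\ebb\langle\nabla f(x_{k+1})-\nabla f(\hat x),\epsilon_k\rangle\ge-Lh_k\sigma^2.
\]

Now define
\[
\Phi_0:=D_1+b_0\Big(\Delta_1+\frac{\gamma_0}2G_1\Big),\qquad\Phi_k:=D_{k+1}+b_k\Big(\Delta_k-\frac{\gamma_k}2G_k\Big)\quad(k\ge1).
\]
With $\nu_0:=0$, inequalities \eqref{eq:dist} and \eqref{eq:cross} yield, for every $k\in[t]$,
\[
\Phi_k-\Phi_{k-1}\le-\Delta_k-\Big(\frac{\lambda_k}L+b_{k-1}\gamma_{k-1}+b_k\gamma_k-\alpha\lambda_k^2\Big)\frac{G_k}2+\Big(\frac{\alpha\lambda_k^2}2+b_{k-1}\nu_{k-1}\Big)\sigma^2.
\]
The term in $G_k$ is nonpositive by \eqref{eq:cond}, and $\Phi_t\ge0$ because $G_t\le2L\Delta_t$. Summing over $k$ proves the lemma.
\end{proof}

\section{Upper Bounds on the Cumulative Gap}\label{sec:upper}
\subsection{Upper Bounds with Constant Parameters}
We first enlarge the step size region of \eqref{eq:WY} and allow noise on all of it.

\begin{theorem}\label{thm:const}
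Under Assumption~\ref{ass}, run \eqref{alg} with constant parameters satisfying
\[
0\le\gamma\le\frac1L,\qquad0<\gamma+\eta\le\frac1L+\frac{2\beta\gamma}{1-\beta}.
\]
Let $\nu:=L\gamma\min\{\frac{\gamma}{2(1-L\gamma)},\,\gamma+(1-\beta)\eta\}$. Then, for every $t\ge1$,
\[
S_t\le\frac{\|x_1-x^*\|^2}{2(\gamma+\eta)}+\frac\beta{1-\beta}\Big(f(x_1)-f^*+\frac\gamma2\|\nabla f(x_1)\|^2\Big)+\Big(\frac{\gamma+\eta}2+\frac{\beta\nu}{1-\beta}\Big)\sigma^2t.
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:const}]
Apply Lemma~\ref{lem:lyap} with $\alpha=\gamma+\eta$, $b_k\equiv\beta/(1-\beta)$ and $\gamma_k\equiv\gamma$. Then $\lambda_k=1$ and $\theta_k=1-\beta$, as in Proposition~\ref{prop:equiv}, and \eqref{eq:cond} is the stated bound on $\gamma+\eta$.
\end{proof}

\begin{corollary}\label{cor:const}
The following bounds hold on every instance.
\begin{itemize}
\item[(i).] If $\sigma=0$, then the parameters
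\begin{equation}\label{eq:opt}
\beta=\frac{s-1}{s+1},\qquad\gamma=\frac1L,\qquad\eta=\frac{s-1}{L}=\frac{2\beta\gamma}{1-\beta}
\end{equation}
give $S_t\le R\sqrt{LE}-E/2$ for all $t\ge1$.
\item[(ii).] If $\sigma>0$, then $\beta=\frac{s}{s+2}$, $\gamma=\frac1L\cdot\frac{\sqrt{LE}}{\sqrt{LE}+\sigma\sqrt t}$ and $\eta=(s-1)\gamma$ give $S_t\le R\sqrt{LE}+R\sigma\sqrt t$.
\end{itemize}
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:const}]
In case (i), Theorem~\ref{thm:const} gives $S_t\le\frac{LR^2}{2s}+\frac{s-1}2E=(s-\frac12)E$, and $sE=R\sqrt{LE}$. In case (ii), $\beta/(1-\beta)=s/2$ and $\gamma+\eta=s\gamma=R/(\sqrt{LE}+\sigma\sqrt t)$. The first two terms of the bound sum to at most $R\sqrt{LE}+R\sigma\sqrt t/2$. The third is at most $\frac{s\gamma}{2(1-L\gamma)}\sigma^2t=R\sigma\sqrt t/2$.
\end{proof}

\begin{remark}
The value of $\eta$ in \eqref{eq:opt} is twice that of Nesterov's method, and the update reads
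\[
x_{k+1}=y_{k+1}+\beta(y_{k+1}-y_k)+\beta(y_{k+1}-x_k).
\]
This doubling is the idea behind OGM \citep{kim2016}, and the same constant-coefficient update was used for strongly convex problems by \citet{park2023}. What is new here is its optimality for \eqref{eq:S}. For $\sigma=0$, the order $R\sqrt{LE}$ already follows by tuning \eqref{eq:WY}, which gives $R\sqrt{2LE}-E$ when $E\le LR^2/2$. For $\sigma>0$, part (ii) replaces the term of order $LR^2$ in \citet{dekel2012} and \citet{wang2026} by $R\sqrt{LE}$, which can be arbitrarily smaller.
\end{remark}

\subsection{Upper Bounds with Time-varying Parameters}
The noise coefficient in Theorem~\ref{thm:const} exceeds $(\gamma+\eta)/2$ by $\beta\nu/(1-\beta)$. If the momentum increases slowly while $\gamma_k$ decreases, the accumulated excess becomes logarithmic in $t$.

\begin{theorem}\label{thm:vary}
Let Assumption~\ref{ass} hold. Given $r\ge1$ and $\delta>0$, set
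\[
c:=\frac{(1+\delta)(r(1+\delta)-1)}2,\qquad\gamma_k=\frac{c}{L(c+\delta k)},\qquad\alpha_k\equiv\frac{r(1+\delta)}L,\qquad\theta_k=\frac{1+\delta}{1+c+\delta k}.
\]
Then \eqref{eq:three} is a case of \eqref{alg}, and for every $t\ge1$,
\[
S_t\le\frac{L\|x_1-x^*\|^2}{2r}+cE_1+\frac{\sigma^2}{2L}\Big(r(1+\delta)^2t+\frac{c^2}\delta(1+\log t)\Big).
\]
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:vary}]
Proposition~\ref{prop:equiv} applies because $\alpha_k>1/L\ge\gamma_k$. Use Lemma~\ref{lem:lyap} with $\alpha=r/L$ and $b_k=c+\delta k$. Then $\lambda_k=1+\delta$ and $b_k\gamma_k=c/L$, so \eqref{eq:cond} holds with equality. For $k\ge1$,
\[
b_k\nu_k\le\frac{Lb_k\gamma_k^2}{2(1-L\gamma_k)}=\frac{c^2}{2L\delta k},
\]
and $\sum_{k\le t}1/k\le1+\log t$ gives the bound.
\end{proof}

\section{Minimax Optimality}\label{sec:lower}
In the two lemmas and all proofs of this section we take $L=1$ and $x_1=0$. The general case follows by translating and by dividing $f$, $g$, $E$ and $\sigma$ by $L$.

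\subsection{Hard Instances}
We need one function that is hard at every step. We take it from a family of the type introduced by \citet{drori2017}; see also \citet{drori2022}. Let $a_1,\dots,a_n$ be linearly independent vectors with Gram matrix $\Gamma$, let $\zeta_1,\dots,\zeta_n>0$, and define
\begin{equation}\label{eq:F}
F(x):=\max_{\pi\ge0,\ \sum_j\pi_j\le1}\Big\{\sum_{j=1}^n\pi_j(\zeta_j+\langle a_j,x\rangle)-\frac12\Big\|\sum_{j=1}^n\pi_ja_j\Big\|^2\Big\}.
\end{equation}
We denote the unique maximizer by $\pi(x)$.

\begin{lemma}\label{lem:F}
The function \eqref{eq:F} has the following properties.
\begin{itemize}
\item[(i).] It is convex and $1$-smooth, with $\nabla F(x)=\sum_j\pi_j(x)a_j$. Its minimum is $0$, attained at a point $x^*$ with $\|x^*\|^2=\zeta^\top\Gamma^{-1}\zeta$.
\item[(ii).] Fix $x$ and $k$, and let $Q_l:=\zeta_l+\langle a_l,x-a_k\rangle$. Then $\nabla F(x)=a_k$ if and only if $Q_k\ge\max\{0,Q_1,\dots,Q_n\}$. In that case $F(x)=Q_k+\|a_k\|^2/2$.
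\item[(iii).] Suppose that each $a_l$ with $l\ge k$ is orthogonal to all the other vectors and satisfies $|\langle a_l,x\rangle|\le\tau$. Suppose also that $\zeta_l\le\zeta_k-\|a_k\|^2-2\tau$ for $l>k$. Then $\pi_l(x)=0$ for $l>k$, and $F(x)\ge\zeta_k-\|a_k\|^2/2-\tau$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:F}]
Let $x^*$ be the vector in the span of the $a_j$ with $\langle a_j,x^*\rangle=-\zeta_j$ for all $j$, and let $K:=\operatorname{conv}\{0,a_1,\dots,a_n\}$. Then $F(x)=\max_{v\in K}\{\langle v,x-x^*\rangle-\|v\|^2/2\}$. Hence $F\ge0=F(x^*)$ and $\nabla F(x)=P_K(x-x^*)$, which gives (i). Part (ii) is the optimality condition of this projection, tested at the vertices of $K$.

For (iii), suppose that $\pi_l(x)>0$ for some $l>k$. Moving weight from $l$ to $k$ increases the objective in \eqref{eq:F} at a rate of at least
\[
(\zeta_k-\tau-\|a_k\|^2)-(\zeta_l+\tau-\pi_l(x)\|a_l\|^2)>0,
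\]
which is impossible. Putting all the weight on $k$ gives the bound on $F(x)$.
\end{proof}

A \emph{profile} is a sequence $\zeta_1>\dots>\zeta_{n+1}\ge0$. For $j\in[n]$ we write
\[
\omega_j:=\zeta_j-\zeta_{j+1},\qquad\phi_j:=\frac{\zeta_j+\zeta_{j+1}}2,
\]
and we set $\phi_{n+1}:=0$. The next lemma turns any profile into a lower bound. Its proof adapts the random rotation argument of \citet{carmon2020} and the random masking of a new direction from \citet{arjevani2023}. Because every query is charged, a small penalty is enough to rule out distant queries.

\begin{lemma}\label{lem:lower}
Take a profile with $\sum_{j=1}^n\zeta_j^2/\omega_j\le R^2$ and numbers $p_j\in(0,1]$ with $\omega_j(1/p_j-1)\le\sigma^2$. Let $J_1=1$, and let $J_k$ be the Markov chain that moves from $j\in[n]$ to $j+1$ with probability $p_j$ and otherwise stays where it is. For every $t\ge1$ and $\varepsilon_0>0$ there is a dimension in which every method satisfies
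\[
S_t\ge\sum_{k=1}^t\ebb[\phi_{J_k}]-\varepsilon_0
\]
on some pair $(f,g)$ that obeys Assumption~\ref{ass}, $\|x^*\|\le R$, $E_1\le\zeta_1$ and $f(0)-f^*\le\phi_1$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:lower}]
After multiplying the profile by a factor slightly below one, we may assume that $\sum_j\zeta_j^2/\omega_j<R^2$.

\emph{The instance.} Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\rbb^d$. For small $\varepsilon>0$, take $a_j:=\sqrt{(1-\varepsilon)\omega_j}\,u_j$ and $\tau:=\varepsilon\min_j\omega_j/2$, and define
\[
f:=(1-\varepsilon)F+\psi,\qquad\psi(x):=\frac\varepsilon2(\|x\|-R)_+^2.
\]
This function is convex and $1$-smooth. For small $\varepsilon$, the point $x^*$ of Lemma~\ref{lem:F} has norm at most $R$, so it minimizes $f$ with value $0$. Lemma~\ref{lem:F}(ii) gives $\nabla F(0)=a_1$ and $F(0)=\zeta_1-\|a_1\|^2/2$. Therefore $E_1\le\zeta_1$ and $f(0)=(1-\varepsilon)(\phi_1+\varepsilon\omega_1/2)\le\phi_1$.

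Let $j(x)$ be the smallest $j\in[n+1]$ such that $|\langle a_l,x\rangle|\le\tau$ for all $l\ge j$. With $\xi$ uniform on $[0,1]$, set
\begin{equation}\label{eq:oracle}
g(x,\xi):=\nabla\psi(x)+(1-\varepsilon)\sum_{l=1}^nZ_l\pi_l(x)a_l,\qquad
Z_l:=\begin{cases}\mathbf 1\{\xi\le p_l\}/p_l,&l=j(x),\\1,&l\ne j(x).\end{cases}
\end{equation}
This estimate is unbiased, and its variance is at most $\max_j\omega_j(1/p_j-1)\le\sigma^2$. We realize the chain by advancing $J_k\le n$ exactly when $\xi_k\le p_{J_k}$.

\emph{A simulated run.} We keep a record, which initially holds the seed of the method. After the query $x_k$, we add to it $U^\top x_k$, $\xi_k$, and the column $u_{J_k}$ if the chain advances. We give the method $f(x_k)$ and the vector \eqref{eq:oracle} with the terms $l\ge J_{k+1}$ deleted. These answers are functions of the record, since $F(x)$, $\pi(x)$ and $j(x)$ depend only on $U^\top x$. If $j(x_k)\le J_k$, then every deleted term is zero, by Lemma~\ref{lem:F}(iii) and the definition of $Z_l$. In that case the simulated answer is the true one.

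Let $W$ be the span of the queries and the recorded columns so far. We claim that, throughout the simulated run, $\|P_Wu_l\|\to0$ in probability for every unrecorded column, as $d\to\infty$ and uniformly over methods. The space $W$ grows at most $n+t$ times, in one of two ways.
\begin{itemize}
\item A query adds a unit vector $e\perp W$, which is determined by the record. Given the record, the law of $U$ is invariant under the orthogonal maps that fix $W$ pointwise, as these leave the record unchanged. Hence $\ebb\langle u_l,e\rangle^2\le1/(d-n-t)$.
\item A column $u_j$ is recorded. For $l>j$, this increases $\|P_Wu_l\|^2$ by $\langle P_Wu_l,P_Wu_j\rangle^2/(1-\|P_Wu_j\|^2)$.
\end{itemize}
The claim follows by induction on these steps.

\emph{The loss.} Choose $M$ so large that $\psi(x)\ge t\zeta_1$ whenever $\|x\|>M$. By the claim, with probability $1-o(1)$ every simulated query with $\|x_k\|\le M$ has $j(x_k)\le J_k$. On this event, the true and simulated runs agree up to and including the first query of norm greater than $M$. If there is such a query, it alone costs at least $t\zeta_1$. If there is none, Lemma~\ref{lem:F}(iii) gives $f(x_k)\ge(1-\varepsilon)\phi_{J_k}-\tau$ for all $k\le t$. Since $f\ge0$, the average of $S_t$ over $U$ is at least
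\[
(1-\varepsilon)\sum_{k=1}^t\ebb[\phi_{J_k}]-t\tau-o(1).
\]
We take $\varepsilon$ small and then $d$ large, and fix a frame on which $S_t$ is at least this large.
\end{proof}

We will often use the \emph{geometric profile} $\zeta_j=\zeta_1(1-1/r)^{j-1}$ with parameter $r>1$. For it,
\begin{equation}\label{eq:geo}
\omega_j=\frac{\zeta_j}r,\qquad\sum_{j=1}^n\frac{\zeta_j^2}{\omega_j}\le r^2\zeta_1,\qquad\sum_{j=1}^n\phi_j=\Big(1-\Big(1-\frac1r\Big)^n\Big)\Big(r-\frac12\Big)\zeta_1.
\end{equation}
For $r=1$, these formulas hold with $n=1$ and $\zeta_2=0$.

\subsection{Optimality with Exact Gradients}
The bounds of Lemmas~\ref{lem:lyap} and~\ref{lem:lower} can be made equal for every horizon.

\begin{theorem}\label{thm:det}
For $r\ge1$, define $r_t:=\sqrt r$ and $r_{k-1}:=\sqrt{r_k^2-2r_k+2r}$ for $k=t,\dots,1$. Then
\begin{equation}\label{eq:finite}
\risk_t(0)=\min_{r\ge1}\frac{LR^2+(r_0^2-r)E}{2r},
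\end{equation}
and this value is attained by a case of \eqref{alg}. Moreover,
\begin{equation}\label{eq:limit}
(1-\rho^t)\Big(R\sqrt{LE}-\frac E2\Big)\le\risk_t(0)\le R\sqrt{LE}-\frac E2.
\end{equation}
In particular, the constant parameters \eqref{eq:opt} are minimax optimal for $\sup_tS_t$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:det}]
The upper bound in \eqref{eq:limit} is Corollary~\ref{cor:const}(i). For the lower bound, apply Lemma~\ref{lem:lower} with $p_j\equiv1$ to the geometric profile with $r=s$, $\zeta_1=E$ and $n=t$ (or $n=1$ if $s=1$), and use \eqref{eq:geo}.

We turn to \eqref{eq:finite}. Since $r_{k-1}^2=(r_k-1)^2+2r-1\ge r$, the numbers $b_k:=(r_k^2-r)/(2r)$ are nonnegative, and $b_t=0$. The recursion gives
\[
\lambda_k=\frac{r_k}{r},\qquad\lambda_k+b_{k-1}+b_k=1+2b_k=r\lambda_k^2.
\]
Lemma~\ref{lem:lyap} with $\alpha=r$ and $\gamma_k\equiv1$ now shows that $S_t\le R^2/(2r)+b_0E$. For $r>1$ this method is a case of \eqref{alg} by Proposition~\ref{prop:equiv}, and for $r=1$ it is gradient descent.

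If $E=R^2$, the choice $r=1$ matches \eqref{eq:limit}. Otherwise, for $r>1$ consider the profile $\zeta_1=E$, $\zeta_{k+1}=(1-1/r_k)\zeta_k$ with $n=t$. The sum $\sum_k\zeta_k^2/\omega_k=\sum_kr_k\zeta_k$ is continuous in $r$, tends to $E$ as $r\downarrow1$, and is at least $\sqrt r\,E$. We may therefore choose $r$ so that it equals $R^2$. From $b_{k-1}-b_k=1-r_k/r$ we obtain
\[
\frac{r_k\zeta_k}{2r}+b_{k-1}\zeta_k-b_k\zeta_{k+1}=\Big(1-\frac1{2r_k}\Big)\zeta_k=\phi_k.
\]
Summing gives $\sum_{k\le t}\phi_k=R^2/(2r)+b_0E$, and Lemma~\ref{lem:lower} with $p_j\equiv1$ yields the matching lower bound.
\end{proof}

The more common initial conditions are handled by changing the first step of \eqref{eq:three}.

\begin{corollary}\label{cor:gap}
Let $\sigma=0$. For $r\ge1$, let $\hat r\ge1$ solve $\hat r(\hat r-1)=r(r-1)/2$.
\begin{itemize}
\item[(i).] If the condition $E_1\le E$ is replaced by $f(x_1)-f^*\le\Delta$, where $0<\Delta\le LR^2/2$, then
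\[
\lim_{t\to\infty}\risk_t(0)=\min_{r\ge1}\Big\{\frac{LR^2}{2r}+\Big(\frac{r+1}2-\frac{\hat r}r\Big)\Delta\Big\}.
\]
\item[(ii).] Under the sole condition $\|x_1-x^*\|\le R$, the minimax value of $\sum_{k=2}^t\ebb[f(x_k)-f^*]$ increases to $LR^2/(1+\sqrt{17})$.
\end{itemize}
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:gap}]
In Lemma~\ref{lem:lyap}, take $\alpha=r$, $\gamma_0=0$ and $b_0=\frac{r+1}2-\frac{\hat r}r$, together with $\gamma_k=1$ and $b_k=\frac{r-1}2$ for $k\ge1$. Then $\lambda_1=\hat r/r$, condition \eqref{eq:cond} holds with equality, and
\[
S_t\le\frac{R^2}{2r}+b_0(f(x_1)-f^*).
\]
For the converse, take $\zeta_1=\hat r$ and $\zeta_2=\hat r-1$, and continue geometrically with parameter $r$. As $n\to\infty$,
\[
\phi_1=\hat r-\tfrac12,\qquad\sum_j\frac{\zeta_j^2}{\omega_j}\uparrow A:=\hat r^2+r^2(\hat r-1),\qquad\sum_j\phi_j\uparrow\phi_1+(r-\tfrac12)(\hat r-1)=\frac{A}{2r}+b_0\phi_1,
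\]
where the last equality uses the definition of $\hat r$. The ratio $A/\phi_1$ is continuous in $r$, equals $2$ at $r=1$, and is unbounded. We choose $r$ with $A/\phi_1=R^2/\Delta$, rescale the profile, and apply Lemma~\ref{lem:lower} to obtain (i). For (ii), take $r=(1+\sqrt{17})/2$, so that $\hat r=2$ and $b_0=1$. Rescale the profile to $A=R^2$ and subtract the first gap from both bounds.
\end{proof}

\subsection{Uniqueness of the Optimal Method}
A \emph{fixed-step method} has the form $x_k=x_1-\frac1L\sum_{l<k}h_{kl}\nabla f(x_l)$ for all $k\ge1$. The real numbers $h_{kl}$ may depend on $L$, $R$ and $E$, but not on $f$ or $d$. This class contains gradient descent, the heavy-ball method, Nesterov's method and \eqref{alg} under all predetermined schedules. For the final gap, \citet{grimmer2026unique} proved the uniqueness of OGM by factoring a dual certificate. Our argument perturbs the hard function instead.

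\begin{theorem}\label{thm:unique}
Let $\sigma=0$ and $E<LR^2$. If a fixed-step method satisfies $S_t\le R\sqrt{LE}-E/2$ for all $t$ and all instances, then it is \eqref{alg} with the constant parameters \eqref{eq:opt}.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:unique}]
Put $h_{kk}:=1$. Fixed-step methods commute with the scaling $f\mapsto\kappa^2f(\cdot/\kappa)$. The hypothesis therefore implies, for every $E'>0$, that
\begin{equation}\label{eq:hyp}
\|x^*\|^2\le s^2E'\ \text{ and }\ E_1\le E'\quad\Longrightarrow\quad\sup_tS_t\le\big(s-\tfrac12\big)E'.
\end{equation}

\emph{Step 1: a lower bound on the coefficients.} Take the geometric profile with parameter $s$ and $\zeta_1=1$, and orthogonal vectors with $\|a_j\|^2=\omega_j$. By Lemma~\ref{lem:F}(iii) with $\tau=0$ and induction, $x_k\in\operatorname{span}\{a_1,\dots,a_{k-1}\}$ and $F(x_k)\ge\phi_k$ for $k\le n$. As $\pi(x_k)$ is supported on $[k]$, the value $F(x_k)$ does not depend on $n\ge k$. Since $\sum_{k\ge1}\phi_k=s-\frac12$, \eqref{eq:hyp} forces $F(x_k)=\phi_k$ for every $k$. So the maximizer in \eqref{eq:F} puts all its weight on $k$, and $\nabla F(x_k)=a_k$. Lemma~\ref{lem:F}(ii) then gives $\zeta_{k+1}\ge\zeta_l-h_{kl}\omega_l$, that is,
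\begin{equation}\label{eq:hmin}
h_{kl}\ge1+\rho+\dots+\rho^{k-l},\quad\forall l<k.
\end{equation}

\emph{Step 2: a perturbed instance.} Fix $i<j$ and let $n>j$. For a small $\delta$ of either sign, set $r:=s-M|\delta|$ and $q:=1-1/r$, where the constant $M$ is chosen below. Take the geometric profile with parameter $r$ and $\zeta_1=1$, and vectors $a_l$ with Gram matrix
\[
\Gamma=\operatorname{diag}(\omega)+\delta B,\qquad B:=e_ie_j^\top+e_je_i^\top+h_{j-1,i}\,e_{j-1}e_{j-1}^\top-h_{ji}\,e_je_j^\top,
\]
where $e_l$ are the coordinate vectors. Only the leading $j\times j$ block is perturbed. Hence $\Gamma$ is positive definite for small $\delta$, and all error terms below are uniform in $n$.

We show by induction that $\nabla F(x_k)=a_k$ for $k\le j$. If this holds before step $k$, the numbers in Lemma~\ref{lem:F}(ii) at $x_k$ are $Q_l=\zeta_l-\sum_{m\le k}h_{km}\Gamma_{lm}$. The diagonal of $B$ was chosen so that
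\[
Q_k=Q_{k+1}=\begin{cases}\zeta_j-\delta h_{j-1,i},&k=j-1,\\ \zeta_{k+1},&k\ne j-1.\end{cases}
\]
For small $\delta$, this value is positive and exceeds $Q_l\le\zeta_{k+2}+O(|\delta|)$ for all $l\ge k+2$. For $l<k$, \eqref{eq:hmin} gives
\[
Q_k-Q_l\ge\omega_l\big(h_{kl}-1-q-\dots-q^{k-l}\big)-C|\delta|\ge\omega_l(\rho-q)-C|\delta|,
\]
where $C$ depends only on $j$ and the coefficients of the method. We have $\rho-q\ge M|\delta|/s^2$, and $\omega_l\to\rho^{l-1}/s>0$ as $\delta\to0$. So we can fix $M$ such that $Q_k\ge Q_l$ for all small $\delta$, which completes the induction.

For $k\le j$, Lemma~\ref{lem:F}(ii) now gives $F(x_k)=\phi_k$, except that $F(x_{j-1})=\phi_{j-1}-\delta h_{j-1,i}/2$ and $F(x_j)=\phi_j-\delta h_{ji}/2$. For $j<k\le n$, part (iii) of the lemma applies as in Step~1 and gives $F(x_k)\ge\phi_k$. Thus
\begin{equation}\label{eq:pertloss}
\liminf_{n\to\infty}S_n\ge r-\frac12-\frac\delta2(h_{j-1,i}+h_{ji}).
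\end{equation}
The initial energy is $\zeta_1=1$. Since $\zeta_l/\omega_l=r$ for all $l$, expanding $\zeta^\top\Gamma^{-1}\zeta$ in $\delta$ shows that $\|x^*\|^2\le A$, where
\[
A=r^2-r^2\delta\,(2+h_{j-1,i}-h_{ji})+O(\delta^2).
\]

\emph{Step 3: comparison with \eqref{eq:hyp}.} Let $r':=\sqrt{2s^2-A}=s+O(|\delta|)$. On a separate block of variables, add the unperturbed function of Step~1, built with parameter $r'$. Its cumulative gap is at least $r'-\frac12$ in the limit $n\to\infty$. The sum of the two functions has $\|x^*\|^2\le2s^2$ and $E_1=2$, and the method acts on each block separately. By \eqref{eq:hyp} and \eqref{eq:pertloss},
\[
r+r'-\frac\delta2(h_{j-1,i}+h_{ji})\le2s.
\]
On the other hand, $r$ and $r'$ are both $s+O(|\delta|)$, so
\[
r+r'=s+\frac{r^2+r'^2}{2s}+O(\delta^2)=2s+\frac{s\delta}2(2+h_{j-1,i}-h_{ji})+O(\delta^2).
\]
It follows that $\delta\,[\,2s+(s-1)h_{j-1,i}-(s+1)h_{ji}\,]\le O(\delta^2)$ for both signs of $\delta$, so the bracket is zero. This holds for all $i<j$. Starting from $h_{ii}=1$, we obtain
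\[
h_{ji}=1+(s-1)(1-\beta^{j-i}),\qquad\beta=\frac{s-1}{s+1}.
\]
Unrolling \eqref{alg} with constant parameters gives $h_{ji}=\gamma+\eta(1-\beta^{j-i})$, so the method is the one in \eqref{eq:opt}.
\end{proof}

\subsection{Optimality with Stochastic Gradients}
With noise, the answer depends on the total variance $V=\sigma^2t$ through the function
\[
\Psi(V):=\begin{cases}
R\sqrt{LE+V}-E/2,&0\le V\le L^2R^2-LE,\\[2pt]
(L^2R^2+V)/(2L),&L^2R^2-LE\le V\le L^2R^2,\\[2pt]
R\sqrt V,&V\ge L^2R^2.
\end{cases}
\]
The hard profile first decreases geometrically. It then has an almost flat part, on which the noise hides each new direction for many steps.

\begin{theorem}\label{thm:stoch}
The minimax cumulative gap satisfies the following.
\begin{itemize}
\item[(i).] For all $t\ge1$ and $\sigma\ge0$,
\[
\frac18\min\big\{tE,\,R\sqrt{LE}+R\sigma\sqrt t\big\}\le\risk_t(\sigma)\le\min\big\{tE,\,R\sqrt{LE}+R\sigma\sqrt t\big\}.
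\]
\item[(ii).] For fixed $L,R,E$ and any sequence $0\le\sigma_t=o(\sqrt t)$,
\[
\lim_{t\to\infty}\frac{\risk_t(\sigma_t)}{\Psi(\sigma_t^2t)}=1.
\]
This value is attained asymptotically by the method of Theorem~\ref{thm:vary} in the first regime of $\Psi$, and by SGD in the other two.
\end{itemize}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:stoch}]
\emph{Part (i).} The upper bound comes from Corollary~\ref{cor:const} or from staying at $x_1$. Since $1-\rho^t\ge\frac12\min\{1,t/s\}$, \eqref{eq:limit} gives
\[
\risk_t(\sigma)\ge\risk_t(0)\ge\tfrac14\min\{tE,R\sqrt E\}.
\]
For $\sigma>0$, apply Lemma~\ref{lem:lower} with $n=1$, $\zeta_1=\min\{E,R\sigma/\sqrt t\}$, $\omega_1=\zeta_1^2/R^2\le\zeta_1$ and $p_1=1/(t+1)$. This yields
\[
\risk_t(\sigma)\ge\frac{\zeta_1}2\sum_{k=1}^t(1-p_1)^{k-1}\ge\frac{t\zeta_1}4=\frac14\min\{tE,R\sigma\sqrt t\}.
\]
The larger of these two lower bounds proves (i).

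\emph{Part (ii), upper bound.} Write $\sigma=\sigma_t$ and $V=\sigma^2t$. As $\Psi(V)\ge\Psi(0)>0$, additive errors of size $o(1)$ are harmless. In the last two regimes, Theorem~\ref{thm:const} with $\beta=\eta=0$ and $\gamma=\min\{1,R/\sqrt V\}$ gives $S_t\le\Psi(V)$. In the first regime, use Theorem~\ref{thm:vary} with $r=R/\sqrt{E+V}\in[1,s]$ and $\delta=t^{-1/2}$. Both $r$ and $V$ are bounded there, so
\[
S_t\le\frac{R^2}{2r}+\frac{r-1}2E+\frac{rV}2+O\Big(\frac{\log t}{\sqrt t}\Big)=\Psi(V)+o(1).
\]

\emph{Part (ii), lower bound.} By \eqref{eq:limit}, we may assume that $\sigma>0$. Define
\[
E':=\min\{E,(R^2-V)_+\},\qquad r:=\frac R{\sqrt{E'+V}},\qquad z:=r\sigma^2,\qquad N:=\lceil(rt)^{1/3}\rceil.
\]
In all three regimes, $\Psi(V)=(r-\frac12)E'+rV$ and $r\le s$. Also, $r\ge1$ whenever $E'>0$. The assumption $\sigma=o(\sqrt t)$ gives $rt\to\infty$ and $z\le R\sigma/\sqrt t\to0$. In particular, $N\to\infty$ and $N^2/(rt)\to0$.

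If $E'<2z$, set $m:=0$. Otherwise let $q:=1-1/r\le\rho$, and let $m$ be the largest positive integer with $m\le\sqrt t$ and $E'q^{m-1}\ge2z$, where $0^0=1$. Put $n:=m+N$ and take
\[
\zeta_j:=E'q^{j-1}\quad(1\le j\le m),\qquad\zeta_{m+1+l}:=z-\frac{lN\sigma^2}t\quad(0\le l\le N).
\]
Then $\zeta_{n+1}=z(1-N^2/(rt))$, so for large $t$ this is a profile with $\zeta_1\le E$. The probabilities $p_j:=1$ for $j\le m$ and $p_j:=N/(N+t)$ for $j>m$ satisfy the variance condition of Lemma~\ref{lem:lower}.

Next we check the distance condition. We have $\zeta_j^2/\omega_j=r\zeta_j$ for $j<m$. If $m\ge1$, then $\zeta_m\ge2z$ gives $\zeta_m^2/(\zeta_m-z)\le\zeta_m+2z$. The last $N$ levels contribute at most $z^2t/\sigma^2=r^2V$. Altogether,
\[
\sum_{j=1}^n\frac{\zeta_j^2}{\omega_j}\le r^2E'+2z+r^2V=R^2+2z.
\]
Multiplying the profile by $R^2/(R^2+2z)=1-o(1)$ makes it admissible with the same $p_j$. It therefore suffices to bound $\sum_k\ebb[\phi_{J_k}]$ for the unscaled profile.

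If $m\ge1$, the first $m$ steps contribute
\[
\sum_{j=1}^m\phi_j\ge\sum_{j=1}^m\zeta_j-\frac{E'}2=\Big(r-\frac12\Big)E'-rE'q^m,
\]
and $E'q^m\le\max\{2z,E\rho^{\lfloor\sqrt t\rfloor}\}\to0$. If $m=0$, then $E'<2z\to0$. In both cases the contribution is at least $(r-\frac12)E'-o(1)$.

The chain then spends a time $T$ on the last $N$ levels, and $T$ is a sum of $N$ independent geometric variables. Its mean is $N+t$ and its variance is at most $(N+t)^2/N$. Hence
\[
\ebb[\min\{T,t-m\}]\ge t-m-\frac{N+t}{\sqrt N}=(1-o(1))\,t.
\]
Each of these steps contributes at least $\zeta_{n+1}=(1-o(1))z$, and $zt=rV$. Adding the two contributions and applying Lemma~\ref{lem:lower} gives $\risk_t(\sigma)\ge(1-o(1))\Psi(V)$.
\end{proof}

\begin{remark}
These results identify the best coefficients in a bound of the form \eqref{eq:WY} with a noise term. Suppose that $r\ge1$ and $b,c\ge0$, and that some method satisfies
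\[
S_t\le\frac{L\|x_1-x^*\|^2}{2r}+bE_1+(c+o(1))\,\sigma^2t
\]
for all pairs $(f,g)$ obeying Assumption~\ref{ass}, where the $o(1)$ depends only on $t$. Theorem~\ref{thm:det} with $E=LR^2/r^2$ forces $b\ge(r-1)/2$. Theorem~\ref{thm:stoch}(ii) with $V=L^2R^2/r^2$ and $E\downarrow0$ forces $c\ge r/(2L)$. The method of Theorem~\ref{thm:vary} approaches both values together as $\delta\downarrow0$, and it needs to know neither $t$ nor $\sigma$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined how small the sum of the objective gaps can be in smooth convex optimization. With exact gradients, the horizon-free minimax value is $R\sqrt{LE}-E/2$. For $E<LR^2$, the only fixed-step method that attains it is generalized SGDM with constant momentum and twice Nesterov's value of $\eta$. With noise, the quantities $LE$ and $\sigma^2t$ add under the square root until their sum reaches $L^2R^2$. From that point on, no method improves on SGD asymptotically.

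Some questions remain. Our stochastic formula is asymptotic, and for a finite horizon we know the minimax value only up to an absolute factor. We have not determined the best constant that constant parameters can achieve when $LE$ and $\sigma^2t$ are comparable. It would also be natural to compute the minimax cumulative gap under strong convexity or the Polyak--\L{}ojasiewicz condition.

\end{document}
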